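# A two-sided concentration bound for Gibbs measures at every temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the probability that one draw from the Gibbs measure of an empirical risk falls in a given set, such as the set of parameters far from the population minimizers. The bound extends the inequality of Ramsay et al. (2025) and needs neither a Lipschitz risk nor uniform convergence. Our main result is that it can be reversed. Fix any population risk, prior, inverse temperature and sample size, and consider all losses whose increments are sub-Gaussian for a given Hilbertian distance. The largest failure probability in this class agrees with a deterministic variational formula, up to constant factors in the probability and the sample size and a small enlargement of the set. For a unique minimizer, this gives matching necessary and sufficient conditions for a prescribed accuracy at every confidence level. We apply the bound to non-convex losses with infinite-dimensional Gaussian priors, to mixture classification, and to spiked tensors.

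## 1 Introduction

When an empirical risk is hard to minimize, one may instead draw a parameter with probability decreasing exponentially in that risk. The inverse temperature $\beta$ then plays two opposing roles. It must be large enough for the risk to overcome the prior, but increasing it also amplifies the noise in the data.

Ramsay et al. (2025) asked which values of $\beta$ and of the sample size $n$ place such a draw within distance $t$ of the population minimizers. Their sufficient condition is a concentration inequality for Lipschitz risks whose empirical versions converge uniformly at a sub-Gaussian rate. It charges every parameter with the largest error on the whole space, whatever the temperature or the prior.

Other general bounds make different compromises. Exponential moment arguments avoid uniform convergence but restrict $\beta$, typically to order at most $n$ (Zhang, 2006; Grünwald & Mehta, 2020; Syring & Martin, 2023). Sieve and summability conditions combine prior mass with control of the noise on part of the space (Ghosal et al., 2000; Walker, 2004; Mildner, 2026). Maurer (2025) gives data-dependent bounds on the generalization gap at low temperature, and Zekhnini et al. (2026) bound the distance between empirical and population minimizers under sub-Gaussian increments. These results leave open the following question.

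> For a given risk, prior and temperature, what condition is both sufficient and *necessary* to guarantee accuracy $t$ with probability $1-\gamma$?

We answer it, up to constants, for losses with sub-Gaussian increments in a Hilbertian metric and a unique population minimizer. We first prove an inequality for arbitrary losses and sets, by chaining down to the scale that the temperature can resolve and averaging the noise below that scale. We then prove a converse for every risk, prior and temperature.

The closest work concerns soft maxima of Gaussian processes. Liu (2026) gives two-sided bounds for information-regularized Gaussian transport. Chu & Raginsky (2026) give two-sided bounds for the expected free energy, maximized over the base measure. Both use truncated rate-distortion integrals, and the truncation in (2.3) below has the same form as theirs. Relatedly, van Handel (2025) compares sub-Gaussian and Gaussian processes in expectation. Those results concern expected values, whereas we estimate a probability, which may be exponentially small, for a fixed prior and risk. The main new step is Lemma 5.1. It turns a small failure probability into a majorizing measure whose total mass is at most that probability.

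Our upper bound builds on the majorizing measure method of Garsia et al. (1970) and Fernique (1975), and on the PAC-Bayesian chaining of Audibert & Bousquet (2007). See Xu (2026) for recent pointwise chaining bounds. The converse uses the theorem of Talagrand (1987).

Sections 3 and 4 treat the examples, and Section 5 proves the main results.

## 2 A concentration inequality and its converse

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, let $(\Theta,d)$ be a separable metric space with prior $\pi$, and let $\ell$ be a jointly measurable real loss with finite population risk $R(\theta)=\mathbb E\,\ell(\theta,X)$. Write $\widehat R_n$ for the empirical risk and $A^*$ for the set of minimizers of $R$. The empirical and population Gibbs measures are
$$\nu_\beta\propto e^{-\beta\widehat R_n}\pi,\qquad \bar\nu\propto e^{-\beta R}\pi,$$
and the estimator is $\tilde\theta_n\sim\nu_\beta$. Probabilities refer to both the data and the draw. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $|w|$ is the total mass of a measure $w$.

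**Condition 1.** The set $A^*$ is nonempty, and $\int e^{-\beta\widehat R_n}d\pi<\infty$ almost surely.

Choose any decomposition $R-\widehat R_n=U+V$ into jointly measurable real processes. The part $V$ will be controlled in the norm $\|V\|_\infty$ of $L^\infty(\pi)$, and one may always take $V=0$. The part $U$ enters only through the *increment cumulants*
$$\Lambda_s(\theta,\eta)=\max_{\pm}\log\mathbb E\,e^{\pm s(U_\theta-U_\eta)}\in[0,\infty].$$
Fix a Borel set $G$ with $\bar\nu(G)>0$, put $q=\bar\nu(\cdot\mid G)$, and let $w$ be a measure on $\Theta$ with $|w|\le1$. Define
$$a_s(\theta)=\int\Lambda_s(\theta,\eta)\,q(d\eta),\qquad \phi_s(\theta)=-\log\int e^{-\Lambda_s(\theta,\eta)}\,w(d\eta).$$
These are the costs, at inverse temperature $s$, of comparing $\theta$ with $G$ and with nearby points of $w$. With $s_k=2^{-k}\beta$, the *multiscale calibration function* is
$$\Psi(\theta)=\sum_{k\ge0}2^k\big(a_{s_k}(\theta)\wedge\phi_{s_k}(\theta)\big).\tag{2.1}$$

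**Theorem 2.1.** *Under Condition 1, for every Borel set $B$, every $y\ge0$ and all $U,V,G,w$ as above,*
$$\Pr(\tilde\theta_n\in B)\le\Pr(\|V\|_\infty>y)+3|w|+\frac{e^{2\beta y}}{\bar\nu(G)}\int_B e^{a_\beta(\theta)\wedge11\Psi(\theta)}\,\bar\nu(d\theta).\tag{2.2}$$

In the terminology of Ramsay et al. (2025), the first two terms are the sampling error and the last is the energy-entropy term. Each parameter now pays its own price for the noise, and that price is averaged against $\bar\nu$.

For the converse, let $\mathbb H$ be the Hilbert space of square-summable sequences. Let $\rho(\theta,\eta)=\|\iota(\theta)-\iota(\eta)\|$ for a Borel map $\iota\colon\Theta\to\mathbb H$. Typical choices are multiples of a Euclidean distance or of the standard deviation of $\ell(\theta,X)-\ell(\eta,X)$.

**Condition 2.** For all $\theta,\eta\in\Theta$ and $s\in\mathbb R$,
$$\mathbb E\exp\big(s[\ell(\theta,X)-\ell(\eta,X)-R(\theta)+R(\eta)]\big)\le e^{s^2\rho(\theta,\eta)^2/2}.$$

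Fix $R,\pi,\rho$ and $\beta$. The *worst-case failure probability* $P_n^*(B)$ is the supremum of $\Pr(\tilde\theta_n\in B)$ over all pairs $(\ell,\mu)$ that have population risk $R$ and satisfy Conditions 1 and 2. It is the best bound that any theorem based on this information can give.

Fix $\theta_0\in A^*$, let $r_0$ be the smallest median of $\rho(\cdot,\theta_0)$ under $\bar\nu$, and set
$$\sigma(\theta)=\rho(\theta,\theta_0)+r_0,\qquad h_w(\theta,r)=-\log w\{\eta:\rho(\theta,\eta)\le r\}.$$
For real $N>0$, define the *noise allowance* of a point and the *content* of a set by
$$\Gamma_{w,N}(\theta)=\int_0^{\sigma(\theta)}\min\Big\{\frac{\beta r}{N},\sqrt{\frac{h_w(\theta,r)}{N}}\Big\}\,dr,\tag{2.3}$$
$$\mathcal H_N(B)=1\wedge\inf_{|w|\le1}\Big\{|w|+\int_Be^{\beta\Gamma_{w,N}(\theta)}\,\bar\nu(d\theta)\Big\}.\tag{2.4}$$
The content is deterministic and nonincreasing in $N$. Finally, let
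$$B^\varepsilon=B\cup\{\eta:\rho(\eta,\theta)<\varepsilon\sigma(\theta)\text{ for some }\theta\in B\}.$$

**Theorem 2.2.** *There is a universal constant $C$ such that, for all $R,\pi,\rho$ as above, all $\beta>0$, $n\ge1$, $\varepsilon\in(0,1]$ and all Borel sets $B$,*
$$P_n^*(B)\le3\,\mathcal H_{n/C}(B)\qquad\text{and}\qquad P_n^*(B^\varepsilon)\ge\frac1{200}\,\mathcal H_{Cn/\varepsilon^2}(B).$$
*The second inequality holds even if the supremum is restricted to losses that are Gaussian processes in $\theta$.*

**Corollary 2.3.** *Suppose that $d=\rho$ and $A^*=\{\theta_0\}$. Write $P_n^*(t)$ and $\mathcal H_N(t)$ for the values at $B=\{\theta:d(\theta,\theta_0)>t\}$. There is a universal $C$ such that, for all $\beta,t>0$, $n\ge1$ and $\varepsilon\in(0,1]$,*
$$\frac1{200}\,\mathcal H_{Cn/\varepsilon^2}\big((1+\varepsilon)t\big)\le P_n^*(t)\le3\,\mathcal H_{n/C}(t).$$

Thus accuracy $t$ is guaranteed with probability $1-\gamma$ if $\mathcal H_{n/C}(t)\le\gamma/3$, and only if $\mathcal H_{Cn}(2t)\le200\gamma$. No logarithm is lost, and no convexity, smoothness or dimension assumption is made.

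The two entries in the minimum in (2.3) correspond to two classical methods. The first alone gives the annealed correction $\beta\sigma^2/2N$. The second alone gives the Fernique–Talagrand integral used for empirical risk minimization. By Theorem 2.2, it is optimal to take the better of the two at each point and each scale.

*Remark* 2.4 (The earlier inequality). Taking $U=0$, $w=0$ and $G=\Theta$ in (2.2) gives
$$\Pr(\tilde\theta_n\in B)\le\Pr(\|\widehat R_n-R\|_\infty>y)+e^{2\beta y}\bar\nu(B).$$
Ramsay et al. (2025) assume that $R$ is $L$-Lipschitz, and their Condition 3 bounds the first term by $c_1e^{-c_2ny^2}$ for $y\ge t_0$. Let $B=\{d(\cdot,A^*)>t\}$, and recall their quantities
$$\alpha=\inf_BR-\min R,\qquad I=-\log\pi(B),\qquad \psi_\pi(\beta)=\inf_{r>0}\big[\beta Lr-\log\pi\{d(\cdot,A^*)\le r\}\big].$$
Then $\bar\nu(B)\le e^{-\beta\alpha-I+\psi_\pi(\beta)}$. Whenever $y=(\alpha\vee I/\beta)/4\ge t_0$, we obtain
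$$\Pr(\tilde\theta_n\in B)\le c_1e^{-c_2n(\alpha\vee I/\beta)^2/16}+e^{-\beta\alpha/2-I/2+\psi_\pi(\beta)}.$$

This is their Theorem 2.1, with $16$ and $4t_0$ in place of the printed $4$ and $2t_0$. Some such adjustment is needed. Take $n=1$, $t=1/2$, the uniform prior on $\{0,1\}$, a Rademacher variable $X$, and $\ell(\theta,X)=\theta+(\theta-\frac12)(1-\frac1\beta)X$ with $\beta>1$. Their conditions hold with $t_0=1/2$ and any $c_1>0$, yet the failure probability is at least $1/(2+2e)$ for all such $\beta$.

*Remark* 2.5 (Scope of the converse). The converse concerns the worst loss in the class, and a particular loss may do better. If $\bar\nu$ is spread over distant minimizers, then $\sigma$ can be large near some of them and the enlargement is coarse there.

The enlargement cannot be omitted. Take three points of positive prior mass, with $R\equiv0$, $\rho(\theta_0,\theta_1)=1$ and $\rho(\theta_1,\theta_2)=0$. Then $P_n^*(\{\theta_1\})\le\pi(\theta_1)/\pi(\theta_2)$, which can be arbitrarily small, while $\mathcal H_N(\{\theta_1\})\ge1/2$ for large $\beta$.

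## 3 Non-convex losses with Gaussian priors

Let $\Theta=\mathbb H$, let $\rho$ be the norm distance, and let $\pi=\bigotimes_j\mathcal N(0,\kappa_j)$, where $\kappa_j>0$ and $\sum_j\kappa_j<\infty$. Suppose that, for some $L\ge1$,
$$\tfrac12\|\theta-\theta_0\|^2\le R(\theta)-R(\theta_0)\le\tfrac L2\|\theta-\theta_0\|^2.\tag{3.1}$$
Neither $\ell$ nor $R$ need be convex. Define the effective dimension and the bias by
$$D_\beta=\sum_j\frac{\beta\kappa_j}{1+\beta\kappa_j},\qquad b_\beta=\sum_j\frac{\theta_{0,j}^2}{1+\beta\kappa_j}.$$

**Theorem 3.1.** *Assume Conditions 1 and 2 and (3.1). For all $\beta>0$, $n\ge1$ and $\gamma\in(0,1/2]$, with probability at least $1-\gamma$,*
$$\|\tilde\theta_n-\theta_0\|^2\lesssim\frac{D_\beta+\log(1/\gamma)}{n}+\frac{LD_\beta+\log(1/\gamma)}{\beta}+Lb_\beta.$$

For example, take $\kappa_j=j^{-1-2a}$ with $a>0$, $\theta_0=0$, $L$ fixed and $\beta\ge1$. The bound has order $\beta^{1/(1+2a)}/(n\wedge\beta)$.

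This order is attained by $\ell(\theta,X)=\|\theta\|^2/2-\sum_jX_j\theta_j$, where $X$ is a standard Gaussian sequence. For that loss, the coordinates of $\tilde\theta_n$ are independent centered normal variables with variances $e_j/\beta+e_j^2/n$, where $e_j=\beta\kappa_j/(1+\beta\kappa_j)$. Both $\sum e_j$ and $\sum e_j^2$ have order $\beta^{1/(1+2a)}$. Hence the draw is consistent for the whole class of losses exactly when
$$1\ll\beta\ll n^{1+2a}.$$

Neither classical extreme of (2.2) finds this range. For the loss just described, the uniform deviation is infinite on every ball, and the annealed integral $\int_Be^{a_\beta}d\bar\nu$ over the complement of a ball is infinite once $\beta\ge2n$.

## 4 Mixture classification and spiked tensor models

We now return to two examples of Ramsay et al. (2025). In both, $\pi$ is uniform on $\Theta=\mathbb S^{d-1}$.

**Theorem 4.1.** *Assume Conditions 1 and 2 with $\rho(\theta,\eta)=K\|\theta-\eta\|$. Suppose that, for some $0<L_1\le L_2$,*
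$$L_1\|\theta-\theta_0\|^2\le R(\theta)-R(\theta_0)\le L_2\|\theta-\theta_0\|^2.$$
*For $t>0$ and $\gamma\in(0,1/2]$, we have $\Pr(\|\tilde\theta_n-\theta_0\|>t)\le\gamma$ whenever*
$$n\gtrsim\frac{K^2(d+\log(1/\gamma))}{L_1^2t^2},\qquad\beta\gtrsim\frac{d\log(2L_2/L_1)+\log(1/\gamma)}{L_1t^2}.$$

In the mixture model, $\ell=\log(1+e^{-\langle Z,\theta\rangle})$ with $Z\sim\mathcal N(\theta_0,I)$. Its increments are bounded by $|\langle Z,\theta-\eta\rangle|$, so $K\lesssim1$. The risk is a function of $m=\langle\theta,\theta_0\rangle=1-\|\theta-\theta_0\|^2/2$, and its derivative on $[-1,1]$ lies between two negative universal constants. It therefore suffices that
$$n\wedge\beta\gtrsim\frac{d+\log(1/\gamma)}{t^2}.$$
At fixed confidence, the earlier conditions were $n\gtrsim d/t^4$ and $\beta\gtrsim d\log(d/t)/t^2$ for small $t$.

In the spiked tensor model of fixed odd order $k$ and signal strength $\lambda$, one may take $K=\sqrt k$. The excess risk $\lambda(1-m^k)$ is comparable to $\lambda(1-m)$. It therefore suffices that $n\lambda^2\wedge\beta\lambda\ge C_k(d+\log(1/\gamma))/t^2$.

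These are the familiar parametric rates, which localization arguments also provide. Here they follow from the general bound, with neither the extra factor $t^{-2}$ nor the logarithm.

## 5 Technical details

*Proof of Theorem 2.1.* We may assume $|w|\le1/2$, since otherwise the bound exceeds one. Write $pU=\int U\,dp$.

*Step 1: one event for all scales.* Put $u_k=s_k/3$ and
$$Y(\eta,\eta')=\sup_{k\ge0}\big[u_k(U_\eta-U_{\eta'})-\Lambda_{u_k}(\eta,\eta')\big].$$
The event $\{Y>x\}$ is the union over $k$ of the events $\{U_\eta-U_{\eta'}>(x+\Lambda_{u_k})/u_k\}$. These are totally ordered by inclusion, and each has probability at most $e^{-x}$. Hence $\Pr(Y>x)\le e^{-x}$ and $\mathbb Ee^{Y/2}\le2$. Let
$$\mathcal E=\Big\{\iint e^{Y(\eta,\eta')/2}\,w(d\eta)\,(w+q)(d\eta')\le1\Big\}.$$
Markov's inequality gives $\Pr(\mathcal E^c)\le2|w|(1+|w|)\le3|w|$.

*Step 2: averaging.* Fix $\theta$, and let $p$ be a probability measure with $\int\Lambda_s(\theta,\cdot)\,dp<\infty$. Since $s\,\mathbb E|U_\theta-U_\eta|\le\Lambda_s(\theta,\eta)+\log2$, the process $U$ is almost surely $p$-integrable. Jensen's inequality, applied to $s(U_\theta-U_\eta)-\Lambda_s(\theta,\eta)$, gives
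$$\mathbb Ee^{s(U_\theta-pU)}\le\exp\int\Lambda_s(\theta,\cdot)\,dp.\tag{5.1}$$

*Step 3: chaining.* We claim that, whenever the right side is finite,
$$\mathbb E\big[1_{\mathcal E}\,e^{\beta(U_\theta-qU)}\big]\le e^{a_\beta(\theta)\wedge11\Psi(\theta)}.\tag{5.2}$$
The bound $e^{a_\beta}$ is (5.1) with $p=q$. For the other bound, suppose $\Psi(\theta)<\infty$ and write $\psi_k=a_{s_k}(\theta)\wedge\phi_{s_k}(\theta)$. Since $\psi_k\to0$ and $\phi_s\ge\log2$, there is a first index $k_*$ with $\psi_{k_*}=a_{s_{k_*}}(\theta)$. Define probability measures
$$p_k=e^{\psi_k-\Lambda_{s_k}(\theta,\cdot)}\,w\quad(k<k_*),\qquad p_{k_*}=q.$$

For all $k\le k_*$ we have $\int\Lambda_{s_k}(\theta,\cdot)\,dp_k\le\psi_k$. This is an equality for $k=k_*$. For $k<k_*$ it follows from $\int\log(dp_k/dw)\,dp_k\ge0$. Moreover, for $k<k_*$,
$$p_k\le e^{\psi_k}w,\qquad p_{k+1}\le e^{\psi_{k+1}}(w+q).$$
On $\mathcal E$, Jensen's inequality therefore gives
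$$u_k(p_kU-p_{k+1}U)\le\iint\Lambda_{u_k}\,dp_k\,dp_{k+1}+2\psi_k+2\psi_{k+1}.$$
By Hölder's inequality,
$$\Lambda_{u_k}(\eta,\eta')\le\tfrac13\Lambda_{s_k}(\theta,\eta)+\tfrac23\Lambda_{s_{k+1}}(\theta,\eta').$$
Since $\beta/u_k=3\cdot2^k$, we obtain $\beta(p_kU-p_{k+1}U)\le2^k(7\psi_k+8\psi_{k+1})$. Summing over $k<k_*$ shows that $\beta(p_0U-qU)\le11\Psi(\theta)-\psi_0$ almost surely on $\mathcal E$. Together with (5.1) for $p=p_0$ and $s=\beta$, this proves (5.2).

*Step 4: conclusion.* On $\{\|V\|_\infty\le y\}$,
$$\nu_\beta(B)\le e^{2\beta y}\int_B\frac{e^{\beta U_\theta}}{\int e^{\beta U}d\bar\nu}\,\bar\nu(d\theta).$$
When $U$ is $q$-integrable, the denominator is at least $\bar\nu(G)e^{\beta qU}$ by Jensen's inequality. Multiply by $1_{\mathcal E}$, take expectations, and apply Tonelli's theorem and (5.2). Adding the probabilities of the two exceptional events gives (2.2). $\square$

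We will use twice the following consequence of (2.3):
$$A\,\Gamma_{w,N}\le\Gamma_{w,N/A^2}\qquad(A\ge1).\tag{5.3}$$

*Proof of the upper bound in Theorem 2.2.* Take $V=0$, $y=0$ and $G=\{\rho(\cdot,\theta_0)\le r_0\}$, so that $\bar\nu(G)\ge1/2$. Independence gives $\Lambda_s\le s^2\rho^2/2n$. Fix $\theta$, and abbreviate $\sigma=\sigma(\theta)$ and $h(r)=h_w(\theta,r)$. Then
$$a_s\le\frac{s^2\sigma^2}{2n},\qquad\phi_s\le\frac{s^2r^2}{2n}+h(r)\quad\text{for all }r>0.$$

We pass from temperatures to radii, as in Liu (2026, Lemma 4). Let
$$\bar r_k=\sigma\wedge\inf\{r>0:h(r)\le s_k^2r^2/n\}.$$
Then $a_{s_k}\wedge\phi_{s_k}\le3s_k^2\bar r_k^2/2n$, and so
$$\Psi(\theta)\le\frac{3\beta}{n}\int_0^\sigma r\sum_{k:\,r<\bar r_k}s_k\,dr.$$
If $0<r<\bar r_k$, then $s_k<\sqrt{nh(r)}/r$. The geometric sum is thus at most $2\min\{\beta,\sqrt{nh(r)}/r\}$, and $\Psi\le6\beta\Gamma_{w,n}$. By (5.3), $11\Psi\le\beta\Gamma_{w,n/66^2}$. Insert this in (2.2) and take the infimum over $w$. $\square$

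For the converse, let $g=(g_i)$ be a standard Gaussian sequence. For $x\in\mathbb H$, set $g(x)=\sum_ig_ix_i$ if the series converges, and $g(x)=0$ otherwise. This is jointly measurable and odd in $g$. Linear identities hold almost surely for fixed vectors, and hence under integrals by Fubini's theorem.

We use the majorizing measure theorem in the following form (Talagrand, 1987). If $T\subset\mathbb H$ is nonempty and closed, and $\mathbb E\max_{z\in T_0}g(z)\le A$ for all finite $T_0\subset T$, then some probability measure $\tau$ on $T$ satisfies
$$\sup_{z\in T}\int_0^\infty\sqrt{-\log\tau\{z':\|z'-z\|\le r\}}\,dr\lesssim A.\tag{5.4}$$

The proof of the next lemma also uses the symmetry argument behind Borell's inequality for shifted sets (Borell, 1977). Its splitting of a vector into two parts is in the spirit of the interpolation method of van Handel (2018).

**Lemma 5.1.** *There is a universal $C_0\ge1$ with the following property. Let $x\colon\Theta\to\mathbb H$ be Borel, let $b>0$, and let $m$ be a finite measure concentrated on $\{b/4\le\|x(\theta)\|\le b\}$. Put $Z_u=\int e^{ug(x(\theta))}m(d\theta)$, and suppose that*
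$$p:=\mathbb E[1\wedge Z_1]+\mathbb E[1\wedge Z_2]\le1/8.$$
*Then there is a measure $w$ on $\Theta$ with $|w|\le p$ and $\int e^{J/C_0}dm\le4p$, where*
$$J(\theta)=\int_0^b\min\Big\{r,\sqrt{-\log w\{\eta:\|x(\eta)-x(\theta)\|\le r\}}\Big\}\,dr.$$

*Proof.* If $p=0$, then $m=0$ and we take $w=0$. So assume $p>0$.

*Step 1: a set on which the noise is bounded.* The event $\mathcal K=\{Z_2\le1,\ Z_{-2}\le1\}$ is invariant under $g\mapsto-g$, and $\Pr(\mathcal K)\ge1-2p\ge3/4$. Define
$$Q=\Big\{v\in\mathbb H:\max_\pm\int e^{\pm2\langle v,x(\theta)\rangle}m(d\theta)\le1\Big\},\qquad\|z\|_Q=\sup_{v\in Q}\langle v,z\rangle.$$
The set $Q$ is convex and symmetric, and it is closed by Fatou's lemma.

Let $E\subset\mathcal K$ be an event of positive probability. The bounded linear functional $z\mapsto\mathbb E[g(z)\mid E]$ is represented by some $v_E\in\mathbb H$. Jensen's inequality gives
$$\int e^{\pm2\langle v_E,x\rangle}dm\le\mathbb E[Z_{\pm2}\mid E]\le1.$$
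Thus $v_E\in Q$, and in particular $Q$ is nonempty. If $E=\mathcal K\cap\{g(z)>\|z\|_Q\}$ had positive probability, we would get $\langle v_E,z\rangle>\|z\|_Q$, which is impossible. Hence, for each $z$,
$$|g(z)|\le\|z\|_Q\quad\text{almost surely on }\mathcal K.\tag{5.5}$$
In particular, $\Pr(|g(z)|>\|z\|_Q)\le2p\le1/4$. The lower bound on the normal tail then yields
$$\|z\|_Q\gtrsim\|z\|\sqrt{\log(1/p)}.\tag{5.6}$$

Let $T=\{z:\|z\|_Q\le1\}$, and let $T_0\subset T$ be finite. By (5.5), $\max_{T_0}g\le1$ with probability at least $3/4$. By the Gaussian Poincaré inequality and (5.6), its variance is at most $\max_{T_0}\|z\|^2\lesssim1$. Chebyshev's inequality gives $\mathbb E\max_{T_0}g\lesssim1$. We fix a measure $\tau$ satisfying (5.4) with $A\lesssim1$.

*Step 2: splitting each point.* Fix $\theta$ and write $x=x(\theta)$. Let $v$ be the point of $Q$ nearest to $x$, and let $z=x-v$. The projection inequality gives $\|z\|_Q=\langle v,z\rangle$, so
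$$F(\theta):=\langle v,x\rangle-\tfrac12\|v\|^2=\|z\|_Q+\tfrac12\|v\|^2.$$
On $\mathcal K$, the Cauchy–Schwarz inequality gives $Z_1(g+v)\le1$ almost surely. By the Cameron–Martin formula and the symmetry of $\mathcal K$,
$$\begin{aligned}\mathbb E\big[e^{g(x)}1\{Z_1\le1\}\big]&=e^{F(\theta)}\,\mathbb E\big[e^{g(z)}1\{Z_1(g+v)\le1\}\big]\\&\ge e^{F(\theta)}\,\mathbb E\big[\cosh(g(z))1_{\mathcal K}\big]\ge\tfrac34e^{F(\theta)}.\end{aligned}$$
Integrating over $\theta$, we find
$$\int e^F\,dm\le\tfrac43\,\mathbb E\big[Z_11\{Z_1\le1\}\big]\le\tfrac43p.\tag{5.7}$$

*Step 3: constructing $w$.* For $i\ge0$, let $M_i=2^ib\sqrt{\log(1/p)}$, and let $\tau_i$ be the image of $\tau$ under dilation by $M_i$. Set
$$\tilde w=p\sum_{i\ge0}2^{-i-1}\tau_i.$$
Using a countable dense subset of $x(\Theta)$, choose a Borel map $f\colon\mathbb H\to\Theta$ with $\|x(f(y))-y\|\le\operatorname{dist}(y,x(\Theta))+1$. Let $w$ be the image of $\tilde w$ under $f$. Then $|w|=p$.

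We claim that $J(\theta)\lesssim1+F(\theta)$ whenever $\|x(\theta)\|\ge b/4$. Keep the notation $x=z+v$ of Step 2. If $\|v\|\ge b/8$, then $J\le b^2/2\le64F$.

Otherwise $\|z\|\ge b/8$, and (5.6) gives $\|z\|_Q\gtrsim M_0$. Let $i$ be the least index with $\|z\|_Q\le M_i$. Then $z/M_i\in T$ and $M_i\lesssim\|z\|_Q$. If $r\ge4\|v\|+2$ and $\|y-z\|\le r/4$, then
$$\|x(f(y))-x\|\le2\|y-x\|+1\le r.$$
For such $r$, the ball in the definition of $J$ therefore has $w$-mass at least
$$p\,2^{-i-1}\,\tau\{z':\|z'-z/M_i\|\le r/(4M_i)\}.$$
For smaller $r$ we bound the integrand by $r$. With (5.4), this gives
$$J(\theta)\lesssim(1+\|v\|)^2+b\sqrt{\log(1/p)}+b\sqrt{i+1}+M_i\lesssim1+\|v\|^2+\|z\|_Q.$$
Thus $J\le C_0(1+F)$ for a universal $C_0$. By (5.7), $\int e^{J/C_0}dm\le4ep/3\le4p$. $\square$

*Proof of the lower bound in Theorem 2.2.* Let $P$ be the supremum of $\Pr(\tilde\theta_n\in B^\varepsilon)$ over the admissible Gaussian losses. We may assume $P<1/200$. The degenerate Gaussian loss $\ell=R$ shows that $\bar\nu(B)\le P$.

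*Step 1: localizing to shells.* Put $x_0(\theta)=(r_0,\iota(\theta)-\iota(\theta_0))\in\mathbb R\oplus\mathbb H\cong\mathbb H$. Then
$$\|x_0(\theta)-x_0(\eta)\|=\rho(\theta,\eta),\qquad\sigma/\sqrt2\le\|x_0\|\le\sigma.$$
For $j\in\mathbb Z$, define
$$B_j=\{\theta\in B:2^{j-1}<\sigma(\theta)\le2^j\},\qquad\chi_j(\theta)=\Big(1-\frac{\rho(\theta,B_j)}{\varepsilon2^{j-2}}\Big)_+,$$
with $\chi_j=0$ if $B_j$ is empty. Then $\chi_j=1$ on $B_j$, and
$$\{\chi_j>0\}\subset B^\varepsilon\cap\{2^{j-2}<\sigma<5\cdot2^{j-2}\}.$$
These sets are disjoint for distinct indices in one residue class modulo 3. If $\chi_j(\eta)>0$, then
$$\|\chi_j(\theta)x_0(\theta)-\chi_j(\eta)x_0(\eta)\|\le\rho(\theta,\eta)+|\chi_j(\theta)-\chi_j(\eta)|\,\|x_0(\eta)\|\le\frac6\varepsilon\rho(\theta,\eta).\tag{5.8}$$
By symmetry, the outer inequality holds for all $\theta,\eta$.

*Step 2: the losses.* Let $\mathcal J$ be a finite subset of one residue class, and let $u\in\{1,2\}$. An observation is a family $X=(g^{(j)})_{j\in\mathcal J}$ of independent standard Gaussian sequences, and
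$$\ell(\theta,X)=R(\theta)-\frac{u\varepsilon}{18}\sum_{j\in\mathcal J}\chi_j(\theta)\,g^{(j)}(x_0(\theta)).$$
The population risk is $R$. At most two indices contribute to an increment, so by (5.8) its variance is at most $\frac{72}{81}\rho^2$. This proves Condition 2. The noise has bounded variance, so the partition function has finite mean and Condition 1 holds.

Set $\delta=\varepsilon\beta/(18\sqrt n)$. Let $\bar g^{(j)}$ be the sum of the $n$ observed copies of $g^{(j)}$, divided by $\sqrt n$, and put
$$Z_{j,u}=\int_{B_j}e^{u\delta\bar g^{(j)}(x_0(\theta))}\,\bar\nu(d\theta),\qquad S=\sum_{j\in\mathcal J}Z_{j,u}.$$
The noise vanishes outside $B^\varepsilon$. Hence
$$\nu_\beta(B^\varepsilon)\ge\frac S{1+S}\ge\frac{1\wedge S}{2}\ge\frac12\Big(1-\prod_{j\in\mathcal J}(1-1\wedge Z_{j,u})\Big).$$
The factors are independent, and $1-e^{-a}\ge(1\wedge a)/2$ for $a\ge0$. Therefore
$$P\ge\frac14\Big(1\wedge\sum_{j\in\mathcal J}\mathbb E[1\wedge Z_{j,u}]\Big).$$
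Since $P<1/4$, the sum is at most $4P$. Let $p_j=\mathbb E[1\wedge Z_{j,1}]+\mathbb E[1\wedge Z_{j,2}]$. Exhausting the three residue classes for both values of $u$ gives
$$\sum_{j\in\mathbb Z}p_j\le24P<1/8.$$

*Step 3: assembling the measure.* Apply Lemma 5.1 with $x=\delta x_0$, $b=\delta2^j$ and $m=\bar\nu|_{B_j}$. Call the resulting measure $w_j$ and the associated function $J_j$. Let $w=\sum_jw_j$, so that $|w|\le24P$, and let $N=\beta^2/\delta^2=324n/\varepsilon^2$. For $\theta\in B_j$, a change of variables and (5.3) give
$$J_j(\theta)=\int_0^{2^j}\min\Big\{\delta^2r,\ \delta\sqrt{h_{w_j}(\theta,r)}\Big\}\,dr\ge\beta\Gamma_{w,N}(\theta)\ge C_0\,\beta\Gamma_{w,C_0^2N}(\theta).$$
Points of $B$ outside all the $B_j$ have $\sigma=0$, and thus zero allowance. We conclude that
$$\mathcal H_{C_0^2N}(B)\le|w|+4\sum_jp_j+\bar\nu(B)\le121P.\qquad\square$$

*Proof of Corollary 2.3.* Only the lower bound needs an argument. Let $B=\{d(\cdot,\theta_0)>(1+\varepsilon)t\}$. If $r_0>t$, the loss $\ell=R$ gives $P_n^*(t)\ge1/2$. Otherwise $\sigma\le2d(\cdot,\theta_0)$ on $B$. Every point of $B^{\varepsilon/4}$ is then at distance more than $(1-\varepsilon/2)(1+\varepsilon)t\ge t$ from $\theta_0$, and Theorem 2.2 applies. $\square$

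## References

- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- C. Borell. A note on Gauss measures which agree on small balls. *Ann. Inst. H. Poincaré B*, 1977.
- Y. Chu and M. Raginsky. Upper and lower bounds on expected soft maxima of Gaussian processes. arXiv:2606.22611, 2026.
- X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *École d'Été de Saint-Flour IV*, 1975.
- A. Garsia, E. Rodemich and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.*, 1970.
- S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 2000.
- P. Grünwald and N. Mehta. Fast rates for general unbounded loss functions: from ERM to generalized Bayes. *JMLR*, 2020.
- J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.
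- A. Maurer. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071, 2025.
- T. Mildner. Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214, 2026.
- K. Ramsay, A. Jagannath and S. Chenouri. An elementary concentration bound for Gibbs measures arising in statistical learning theory. *TMLR*, 2025.
- N. Syring and R. Martin. Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli*, 2023.
- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.
- R. van Handel. Chaining, interpolation, and convexity. *J. Eur. Math. Soc.*, 2018.
- R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
- S. Walker. New approaches to Bayesian consistency. *Ann. Statist.*, 2004.
- Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.
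- I. Zekhnini, P. Escande and F. Iutzeler. Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755, 2026.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inform. Theory*, 2006.

## A Proofs for the examples

*Proof of Theorem 3.1.* Write $x=\|\theta-\theta_0\|$ and $z(u)=\int e^{-u\beta x^2/2}d\pi$. Gaussian integration gives
$$-\log z(u)=\frac12\sum_j\Big[\log(1+u\beta\kappa_j)+\frac{u\beta\theta_{0,j}^2}{1+u\beta\kappa_j}\Big].$$
For $u\ge1/2$, its derivative is at most $D_\beta+\beta b_\beta$. Thus $z(1/2)/z(L)\le e^M$, where $M=L(D_\beta+\beta b_\beta)$.

The probability measure $\pi'\propto e^{-\beta x^2/4}\pi$ has the form $\bigotimes_j\mathcal N(m_j,v_j)$, with $v_j=\kappa_j/(1+\beta\kappa_j/2)$. In particular $\beta\sum_jv_j\le2D_\beta$. By (3.1),
$$\frac{d\bar\nu}{d\pi'}\le e^{M-\beta x^2/4},\qquad\text{and hence}\qquad\beta r_0^2\le4(M+\log2).\tag{A.1}$$

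Apply Theorem 2.1 with $V=0$, $y=0$, $G=\{x\le r_0\}$ and
$$w=\frac\gamma6\bigotimes_j\mathcal N(m_j,\tau_j^2),\qquad\tau_j=\frac{A\beta v_j}{\sqrt n},$$
where $A$ is chosen below. Put $l=\log(6/\gamma)$. Since $\Lambda_s\le s^2\rho^2/2n$, another Gaussian integral gives
$$a_s\wedge\phi_s\le\Big(\frac{s^2\sigma^2}n\wedge l\Big)+\sum_j\log\Big(1+\frac{s^2\tau_j^2}n\Big)+\sum_j(\theta_j-m_j)^2\Big(\frac{s^2}n\wedge\frac1{\tau_j^2}\Big).$$
For $a,c>0$, summing geometric series yields
$$\sum_k2^k(s_k^2a^2\wedge c^2)\lesssim\beta^2a^2\wedge\beta ac,\qquad\sum_k2^k\log(1+s_k^2a^2)\lesssim\beta a.$$
Hence, for a universal $C_1$ that does not depend on $A$,
$$11\Psi\le C_1\beta\sigma\sqrt{\frac ln}+\frac{C_1A\beta D_\beta}n+\sum_j\zeta_j(\theta_j-m_j)^2,\qquad\zeta_j=C_1\Big(\frac{\beta^2}n\wedge\frac1{Av_j}\Big).$$

Take $A=4C_1$. Then $\zeta_jv_j\le1/4$, so the exponential of the last sum has $\pi'$-integral
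$$\prod_j(1-2\zeta_jv_j)^{-1/2}\le e^{4C_1\beta D_\beta/n}.$$
Since $\sigma=x+r_0$, the first term is at most $\beta(x^2+r_0^2)/8+4C_1^2\beta l/n$. Combining these estimates with (A.1), we obtain, for a universal $C_2$,
$$\Pr(\|\tilde\theta_n-\theta_0\|>t)\le\frac\gamma2+2\exp\Big(-\frac{\beta t^2}8+C_2(M+1)+\frac{C_2\beta(D_\beta+l)}n\Big).$$
This is at most $\gamma$ once $t^2\gtrsim(M+l)/\beta+(D_\beta+l)/n$. $\square$

*Proof of Theorem 4.1.* Write $x=\|\theta-\theta_0\|$, and let $v(r)$ be the prior mass of a cap of Euclidean radius $r$. A volumetric covering and rotation invariance give
$$v(r')\le(3r'/r)^d\,v(r)\qquad(0<r\le r').\tag{A.2}$$
Put $\delta_i=\sqrt{d/(\beta L_i)}$ for $i=1,2$. Then $\int e^{-\beta(R-R(\theta_0))}d\pi\ge e^{-d}v(\delta_2)$, while (A.2) gives
$$\int e^{-\beta L_1x^2/4}d\pi\le\sum_{j\ge1}v(j\delta_1)e^{-d(j-1)^2/4}\le(C_3L_2/L_1)^d\,v(\delta_2)$$
for a universal $C_3$. The condition on $\beta$ therefore ensures that
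$$\int_{x>t}e^{\beta L_1x^2/2}\,d\bar\nu\le e^{-\beta L_1t^2/4}(eC_3L_2/L_1)^d\le\gamma/6.\tag{A.3}$$
In particular $r_0\le Kt$, so $\sigma\le2Kx$ on $\{x>t\}$.

Take $w=\frac\gamma6\sum_{i\ge1}2^{-i}\pi(\cdot\mid x\le3\cdot2^it)$. If $2^{i-1}t<x\le2^it$ and $0<r\le2x$, then (A.2) gives
$$h_w(\theta,Kr)\le\log(6/\gamma)+i+d\log(18x/r).$$
Integrating, and using $\sqrt i\le x/t$, we find
$$\Gamma_{w,n/C}(\theta)\lesssim\frac{Kx^2}t\sqrt{\frac{d+\log(1/\gamma)}n}.$$
The condition on $n$ makes the allowance at most $L_1x^2/2$. By (A.3), $\mathcal H_{n/C}(\{x>t\})\le\gamma/3$, and Theorem 2.2 completes the proof. $\square$
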